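# Online Maintenance of Many Views Under Response-Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that maintains materialized views saves work by processing base table updates in batches, but it must be able to refresh any view within a prescribed time. For a single view with concave batch costs, Munagala, Yang and Yu showed that relaxing this constraint by a constant factor permits a constant competitive ratio. We study $m$ views that share their batches. Each view has its own response-time bound, and each update is relevant to an arbitrary set of views, revealed on arrival. We prove that if the bounds are relaxed by a factor $c\ge 28$, the optimal competitive ratio is $m^{\Theta(1/c)}$, up to constant factors. Thus a relaxation of $\Theta(\log m)$ is necessary and sufficient for a constant ratio. The algorithm is deterministic, and its guarantee does not depend on the number of tables, their concave cost functions, or the response-time bounds. The lower bound holds for randomized algorithms against an oblivious adversary, even with equal bounds and a single cost function. The main new tool is a hierarchy of exponential price systems, restarted at different time scales, whose total restart cost is within a constant factor of the optimum.

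## 1 Introduction

A publish/subscribe system keeps a materialized view for each of its subscriptions. Updates to the base tables are cheaper to process in large batches, so the system would like to defer them. A response-time guarantee limits how much it can defer: the pending work needed to refresh a view must stay below a given bound. He et al. [8] studied this trade-off mainly offline. Munagala, Yang and Yu [12] gave a constant-competitive online algorithm for one view, with the bound relaxed by a constant factor.

The applications that motivate [12] have many subscribers. One subscriber may follow the sales in a region, and another the sales above some price. An update then matters only to some of the views, while one batch can serve all of them. This creates a new decision. When one view forces a batch, the system can cheaply add updates needed by other views, and it must choose these before it knows which views will fill up next. We ask how much relaxation is needed to keep such a system competitive.

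**Problem statement.** There are $n$ base tables and $m$ views. Every update belongs to one table and is *relevant* to some set of views. Both are revealed when the update arrives. For a set $S$ of updates, let $S_i$ be those on table $i$, and $S^v$ those relevant to view $v$. Processing $S$ costs
$$F(S)=\sum_{i=1}^n f_i(|S_i|),$$
where each $f_i$ is concave and non-decreasing, with $f_i(0)=0$. Only integer arguments matter, so we take $f_i$ to be linear between consecutive integers. The function $F$ is monotone and subadditive. View $v$ has a bound $H_v$. We assume that all $f_i(1)$ and $H_v$ are positive, and scale so that they are at least $1$.

In each time step a finite set of updates arrives, and the algorithm then processes any set of pending updates. We may describe this set as a union of batches and add their costs, which only overestimates the cost. A schedule is *$c$-relaxed* if, at the end of every step, its set $P$ of pending updates satisfies
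$$F(P^v)\le cH_v\qquad\text{for every view }v.$$
As in [12], the constraint expresses readiness, and the input contains no actual refresh requests.

Let OPT be the least total cost of a $1$-relaxed schedule. An online algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the update sequence. A randomized $c$-relaxed algorithm must meet the constraints with probability one. The model of [12] is the case $m=1$ with every update relevant.

**Our results.** Let $\rho^*(m,c)$ be the best ratio that $c$-relaxed online algorithms can guarantee on all systems with $m$ views. For deterministic and randomized algorithms alike, and every integer $c\ge28$, we prove
$$\tfrac1{12}\,m^{1/(4c+1)}\ \le\ \rho^*(m,c)\ \le\ O\!\left(m^{144/c}\right).$$
Every constant relaxation therefore leaves a ratio polynomial in $m$, whereas a logarithmic relaxation gives a constant ratio. For comparison, running a single-view algorithm for each view gives ratio $O(m)$.

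Section 2 gives a simple algorithm for any monotone subadditive $F$. For each integer $k\ge1$ it has relaxation $k+2$ and ratio $kM^{1/k}+2$, where $M=\sum_vH_v/\min_vH_v$. Section 3 proves the lower bound. Section 4 contains our main result, which for concave costs removes both the factor $k$ and the dependence on the bounds. For every $b\ge2$ it achieves relaxation $14+9\log_bm$ and ratio $O(b^8)$. We make no claims about running time.

The main algorithm has two parts. A charging scheme identifies updates whose processing can be billed to the optimum. It identifies them late, often after the batch that could have carried them cheaply is gone. The second part therefore uses prices, exponential in the loads of the views, to decide which updates to process early. These decisions go out of date and must be revisited. Revisiting them once per time scale would lose a logarithmic factor in cost. Giving each time scale independent prices would lose a second logarithmic factor in relaxation. We let each scale inherit its loads from a slower one, and make a deferred update pay at all faster scales. This avoids both losses.

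**Related work.** The closest work is [12], and we know of no earlier competitive analysis for several views that share batches. Choosing what to add to a batch is also the central difficulty of online joint replenishment [5]. When deadlines or delay costs are not known in advance, that problem has an $\Omega(\sqrt N)$ lower bound for $N$ request types, even with randomization [11]. Ezra et al. [6] give matching upper bounds for weighted symmetric subadditive costs. Those results involve no relaxation. A lower bound of the same shape as ours, for a different problem, is known for recourse in fully dynamic load balancing [10].

Several of our ingredients are standard. Section 2 combines the flush-when-full rule for paging [9] with the digit-based rebuilding of Bentley and Saxe [4]. Geometric discretization of concave functions appears in [7, 12]. Our charging scheme follows the style of Young's file caching algorithm [14] and of [5]. Exponential prices and price-based admission come from online routing [1, 2]. Repairing old decisions when durations are unknown was studied by Phillips and Westbrook [13] and by Awerbuch et al. [3]. The latter obtain logarithmic congestion with logarithmically many reroutings per circuit, whereas we can afford only constant amortized rework.

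## 2 Simple Algorithm for Subadditive Costs

In this section only, $F$ is any monotone subadditive function on sets of updates, with $F(\emptyset)=0$. The algorithm can evaluate $F$ on updates that have arrived.

Fix an optimal schedule. For an interval $I$ of steps, let $U(I)$ be the set of updates arriving in $I$, and let $\mathrm{OPT}(I)$ be the cost of the optimal schedule during $I$.

**Lemma 1.** *There is a set $S\subseteq U(I)$ with $F(S)\le \mathrm{OPT}(I)$ such that $F((U(I)\setminus S)^v)\le H_v$ for all $v$.*

*Proof.* Take the updates of $U(I)$ that the optimal schedule processes during $I$. The first inequality follows from monotonicity and subadditivity. The other updates of $U(I)$ are pending in that schedule at the end of $I$. $\square$

To *clean* $I$, the algorithm finds a cheapest $S\subseteq U(I)$ with $F((U(I)\setminus S)^v)\le H_v$ for all $v$, and processes its pending members. This costs at most $\mathrm{OPT}(I)$.

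Divide time into *epochs*. An epoch $I$ ends at the first step at which $F(U(I)^v)>2H_v$ for some $v$. Lemma 1 gives $F(U(I)^v)\le\mathrm{OPT}(I)+H_v$, so every completed epoch has $\mathrm{OPT}(I)\ge\min_vH_v$.

Fix an integer $k\ge1$, and put $M=\sum_vH_v/\min_vH_v$ and $g=\lceil M^{1/k}\rceil$. A *cycle* consists of $g^k$ epochs, numbered from $1$. At the end of epoch $e$ the algorithm acts as follows.

- If $e<g^k$, let $g^j$ be the largest power of $g$ dividing $e$, and let $e'$ be $e$ rounded down to a multiple of $g^{j+1}$. Clean the interval formed by epochs $e'+1,\dots,e$.
- If $e=g^k$, clean the whole cycle. Then process every pending update that is relevant to some view.

**Theorem 1.** *For every monotone subadditive $F$, this algorithm is $(k+2)$-relaxed and costs at most $(kM^{1/k}+2)\cdot\mathrm{OPT}$.*

*Proof.* After epoch $e<g^k$, the completed epochs of the cycle split into at most $k$ cleaned intervals, one for each nonzero base-$g$ digit of $e$. Each interval contributes at most $H_v$ to the pending cost of $v$. The unfinished epoch contributes at most $2H_v$, and earlier cycles contribute nothing.

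For each $j<k$, an epoch lies in at most $g-1$ of the intervals cleaned by the first rule. That rule therefore costs at most $k(g-1)\cdot\mathrm{OPT}\le kM^{1/k}\cdot\mathrm{OPT}$. At the end of a cycle $I$, the second rule costs at most $\mathrm{OPT}(I)+\sum_vH_v$. This is at most $2\,\mathrm{OPT}(I)$, because the cycle has at least $M$ epochs. $\square$

**Remark.** For one view we have $g=1$, and the algorithm processes everything whenever the pending cost exceeds twice the bound. It is then $2$-relaxed and $2$-competitive, which gives a short proof of the main theorem of [12].

## 3 Lower Bound

Fix integers $c\ge1$ and $r\ge2$, put $d=2c$, and write $[r]=\{1,\dots,r\}$. Every table has the cost function
$$f(x)=\min(r+x,\ r^2)\qquad(x\ge1),$$
which belongs to the special class treated in Section 3 of [12]. Every view has the bound $f(1)=r+1$.

The views are the triples $(s,a,z)$ with $s\in[r]$ and $a,z\in[r]^d$. The tables are the pairs $(h,a_{-h})$, where $h\in[d]$ and $a_{-h}$ is a vector $a\in[r]^d$ with coordinate $h$ deleted. There are $r^{4c+1}$ views and $dr^{d-1}$ tables.

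The input is a sequence of independent *blocks*, each consisting of rounds $s=1,\dots,r$. Consider the tree of strings over $[r]$ of length at most $d$. In each round, every nonempty string $w$ receives an independent uniform label $\zeta(w)\in[r]$. The round visits the tree in preorder, one node per time step.

When a node $w$ of length $h-1<d$ is visited, an update $u(h,a,y)$ arrives for every $a\in[r]^d$ extending $w$ and every $y\in[r]$. It belongs to table $(h,a_{-h})$. It is relevant to those views $(s,a,z)$ for which
$$z_j=\zeta(a_1\dots a_j)\ \text{ for all } j<h,\qquad\text{and}\qquad z_h=y.$$
Nothing arrives at a leaf. The arrivals at $w$ depend only on labels of nodes visited so far, including $w$. We may therefore reveal each label to the algorithm when its node is visited. Call $u(h,a,y)$ *critical* if $y=\zeta(a_1\dots a_h)$.

**Lemma 2.** *There is a $1$-relaxed schedule of cost at most $3dr^{d+1}$ per block.*

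*Proof.* Process the critical updates on arrival, and everything else in the last step of the block.

View $(s,a,z)$ receives relevant updates only in round $s$, and at most one for each $h$. If the one for some $h$ is not critical, then $z_h\ne\zeta(a_1\dots a_h)$, and the view receives none for larger $h$. Hence each view has at most one pending update, as required.

In a round, each table receives all its updates in one step, and $r$ of them are critical. Its cost per block is at most $r f(r)+r^2\le3r^2$. Multiply by the number of tables. $\square$

**Lemma 3.** *Every $c$-relaxed online algorithm has expected cost at least $dr^{d+2}/2$ per block.*

*Proof.* Call a critical update $u(h,a,y)$ *timely* if it is processed no later than the step that visits leaf $a$ in its round.

For fixed $a$, the $d$ critical updates $u(h,a,\cdot)$ of a round lie in distinct tables and are relevant to a common view. At most $c=d/2$ of them can be pending after leaf $a$ is visited. Every block thus has at least $dr^{d+1}/2$ timely updates.

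Suppose that in some step the algorithm processes $x\ge1$ updates of table $(h,a_{-h})$. Condition on the algorithm's random bits and on all labels revealed so far. Only updates of the current round can be timely in this batch, so at most $r$ are. Consider such an update $u(h,a,y)$ in the batch.

- Suppose node $a_1\dots a_h$ has been visited. The update can be timely only if the current node lies in the subtree of $a_1\dots a_h$. This determines $a_h$, and criticality determines $y$. So at most one timely update is of this kind.
- Otherwise the label of $a_1\dots a_h$ is still uniform, and the update is critical with probability $1/r$.

The expected number of timely updates in the batch is therefore at most $\min(r,1+x/r)=f(x)/r$. Summing over steps and tables, the expected cost is at least $r$ times the expected number of timely updates. $\square$

**Theorem 2.** *For all integers $c,m\ge1$, we have $\rho^*(m,c)\ge m^{1/(4c+1)}/12$, even for randomized algorithms against an oblivious adversary.*

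*Proof.* Let $r=\lfloor m^{1/(4c+1)}\rfloor$. If $r\ge2$, use the construction above, padded with idle views. Over arbitrarily many blocks, Lemmas 2 and 3 give a ratio of at least $r/6$. If $r=1$, the claimed bound is below $1$, and a single table with linear cost already forces ratio $1$. $\square$

## 4 Constant-Competitive Algorithm with Logarithmic Relaxation

We now treat arbitrary concave functions $f_i$ and arbitrary bounds $H_v$. The algorithm has a real parameter $b\ge2$, and $b=2$ gives the constant ratio. After the arrivals of each step, it runs a *charging stage* and then a *placement stage*. Updates are processed only in the second stage.

For each table $i$ and integer $\ell\ge0$, define
$$\sigma_{i\ell}=2^\ell f_i(1),\qquad \delta_{i\ell}=\inf\{f_i(x)/x:\ x\ge1\text{ an integer},\ f_i(x)\le\sigma_{i\ell}\}.$$
Put $\delta_{i,-1}=\infty$. The numbers $\delta_{i\ell}$ are non-increasing in $\ell$.

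**Lemma 4.** *Let $x\ge1$ be an integer. Then $f_i(x)\le\sigma_{i\ell}+\delta_{i\ell}x$ for every $\ell\ge0$, and $2\sigma_{i\ell}+\delta_{i\ell}x\le5f_i(x)$ for some $\ell\ge0$.*

*Proof.* If $f_i(x)>\sigma_{i\ell}$, then $x$ exceeds every argument in the infimum, so $f_i(x)/x\le\delta_{i\ell}$ by concavity. This gives the first claim. For the second, take the least $\ell$ with $\sigma_{i\ell}\ge f_i(x)$. Then $\sigma_{i\ell}\le2f_i(x)$ and $\delta_{i\ell}x\le f_i(x)$. $\square$

**Groups.** Each update $u$ has a *charge* $\alpha_u$, initially zero. An update is *fresh* on arrival. It may later become a member of a *group*, and may finally be *retired*. A group $G$ belongs to one table $i$ and has a *type* $\ell$. Its *weight* is $\sigma(G)=\sigma_{i\ell}$, and we write $\delta(G)=\delta_{i\ell}$. One may think of $G$ as the updates that could join a certain batch, with setup cost $\sigma(G)$, for $\delta(G)$ each.

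A member $u$ of $G$ is *paid* if $\alpha_u\ge\delta(G)$. Fresh updates and unpaid members are *live*, and $Q$ denotes the set of live updates. Liveness is only bookkeeping: an update may remain live after it has been processed.

Groups are created by a single operation.

> **Merge$(i,\ell)$.** Dissolve all groups of table $i$ of type at most $\ell$. Put their members and all fresh updates of table $i$ into a new, *unplaced* group of type $\ell$. If there are no such updates, create no group.

An update never moves to a smaller type. A paid update therefore never becomes live again, and $Q$ grows only through arrivals.

Among the existing groups of a table, later ones have smaller types. Every step will end with all groups placed. While a group is unplaced, a further merge on its table either dissolves it or creates nothing, so only the newest group of a table can be unplaced. This gives the following *stack property*: when a placed group is dissolved, so is every existing group of its table that was placed after it.

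**The charging stage.** We keep counters $C_{i\ell}$, initially zero.

1. While some view has $F(Q^v)>2H_v$, take the first such view $v$ and let $x_i=|(Q^v)_i|$. Continuously raise $\alpha_u$ at rate $f_i(x_i)/x_i$, for every $i$ and every $u\in(Q^v)_i$. Any increase made while $\delta_{i\ell}\le\alpha_u<\delta_{i,\ell-1}$ is also added to $C_{i\ell}$. When $C_{i\ell}$ reaches $\sigma_{i\ell}$, reset it to zero and call Merge$(i,\ell)$.
2. While some placed group $G$, of table $i$ and type $\ell$, has $x$ paid members with $\delta(G)x\ge\sigma(G)$, call Merge$(i,\ell)$.

In the first loop, the rates change only when $Q$ shrinks. An update that keeps being charged eventually leaves $Q$, since a fresh one would fill $C_{i0}$. Each reset uses at least one unit of charge. Each pass of the second loop removes a placed group. Thus the stage terminates.

The placement stage changes no charges, and it places only groups with no paid members. Hence, throughout that stage,
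$$F(Q^v)\le2H_v\quad\text{for every view }v,\tag{1}$$
$$\delta(G)\cdot(\text{number of paid members of }G)<\sigma(G)\quad\text{for every placed group }G.\tag{2}$$

**Lemma 5.** *The total charge $A=\sum_u\alpha_u$ is at most $10\cdot\mathrm{OPT}$. The groups created in charging stages have total weight at most $2A$.*

*Proof.* Fix an optimal schedule, and let $P^*$ be its pending set at the end of the current step. While view $v$ is being charged, $A$ grows at rate $F(Q^v)>2H_v$. Put $x_i'=|(Q^v\cap P^*)_i|\le x_i$. By concavity, the charge on $P^*$ grows at rate
$$\sum_{i:\,x_i>0} x_i'\,\frac{f_i(x_i)}{x_i}\ \le\ \sum_if_i(x_i')\ \le\ H_v.$$
So at least half of $A$ is *late*, meaning that it accrues during or after the step in which the optimum processes the update.

Let $O$ be the set of $x\ge1$ updates of table $i$ that the optimum processes in step $t$. Choose $\ell$ by the second part of Lemma 4. The charge that $O$ accrues while $\alpha_u<\delta_{i\ell}$ is at most $\delta_{i\ell}x$. The rest of its charge enters counters $C_{i\ell'}$ with $\ell'\le\ell$.

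From the start of step $t$ until the next reset of $C_{i\ell'}$, at most $\sigma_{i\ell'}$ enters that counter. After that reset, every update of $O$ is retired or lies in a group of type at least $\ell'$. It is then never live with $\alpha_u\ge\delta_{i\ell'}$, and adds nothing more to the counter. The late charge on $O$ is therefore at most
$$\delta_{i\ell}x+\sum_{\ell'\le\ell}\sigma_{i\ell'}\ \le\ \delta_{i\ell}x+2\sigma_{i\ell}\ \le\ 5f_i(x).$$
Summing over all such $O$ gives $A/2\le5\cdot\mathrm{OPT}$.

Each unit of charge enters at most one counter, so the first loop creates weight at most $A$. A merge in the second loop has weight at most the charge of the paid members of a placed group. Those members are retired before their group is next placed (see Place below), so each is counted once. The second loop thus also creates weight at most $A$. $\square$

**Levels and prices.** Put
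$$W_j=b^j,\qquad j_v=\lfloor\log_bH_v\rfloor,\qquad \tau_v=j_v+\lceil2\log_bm\rceil,\qquad J=1+\max_v\tau_v .$$
Each placed group has a *level* in $\{0,\dots,J\}$, which is distinct from its type. View $v$ is *active* at the levels $j\le\tau_v$. Restarts, defined below, divide the history of each level into *phases*.

Members of groups make *reservations* at active pairs $(v,j)$. Let $q_{ivj}$ be the total amount reserved at $(v,j)$, during the current phase of level $j$, by the existing groups of table $i$. Dissolving a group thus cancels its reservations. Each active pair also has a *base load* $\beta_{vj}$, initially zero. Its *load* and *price* are
$$L_{vj}=\beta_{vj}+\frac1{H_v}\sum_if_i(q_{ivj}),\qquad p_{vj}=\frac1m\,b^{\,L_{vj}-4(\tau_v-j)} .$$
Let $\hat p_{vj}$ be the largest value of $p_{vj}$ so far in the current phase. Let $\Phi_j=\sum_v\hat p_{vj}$, summed over the views active at level $j$. In particular $\Phi_J=0$.

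A level $j<J$ is *expensive* if $\Phi_j>b^4$. It is *overfull* if the groups at level $j$ have total weight more than $W_j$.

**The placement stage.** While an unplaced group $G$ exists, call Place$(G)$. After each call, if some level is expensive or overfull, call Restart$(k)$ for the highest such level $k$.

> **Place$(G)$.**
>
> 1. Remove the paid members from $G$ and retire them.
> 2. Go through the levels $j=0,1,\dots,J-1$ in order. At level $j$, take in turn each member $u$ and each active view $v$ to which $u$ is relevant. Let $u$ continuously reserve one unit at $(v,j)$, *spending* $W_j$ times the resulting increase in $p_{vj}$. Two limits apply, and partial reservations are kept.
>    - When $u$ has spent $\delta(G)/4$ in this call, it is *exhausted* and reserves nothing further.
>    - When the members together have spent $4b^8\sigma(G)$, step 2 stops.
> 3. If step 2 stopped at level $j$, place $G$ at level $j-1$. Otherwise place it at level $J$.
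> 4. Process, in one batch, the pending updates that were retired or exhausted in this call. Exhausted updates remain members of $G$.

> **Restart$(k)$.**
>
> 1. For each table $i$ that has a group at a level at most $k$, call Merge$(i,\ell)$ with the largest type $\ell$ of such a group.
> 2. For each view with $\tau_v\le k$, process the pending updates relevant to $v$ in the groups that are still placed.
> 3. Begin a new phase at every level $j\le k$, so that all $q_{ivj}$ become zero. For each view active at $j$, set $\beta_{vj}=0$ if $\tau_v\le k$, and $\beta_{vj}=L_{v,k+1}$ otherwise.

Spending, like charge, is only bookkeeping. Real cost arises in step 4 of Place and step 2 of Restart. Lemma 9 will show that the stage terminates.

**Lemma 6.** *Every phase begins with $\Phi_j\le2$. No level is expensive or overfull when Place is called or when a step ends. At all times $\Phi_j\le b^6$, and no call of Place stops at level $0$.*

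*Proof.* We use induction over the execution. Initially $\Phi_j\le1$. Outside Place and Restart, no $\Phi_j$ changes and no level gains weight.

The members that reserve during a call of Place are live. By (1) and subadditivity, the call raises each $L_{vj}$ by at most $2$. It therefore takes $\Phi_j$ from at most $b^4$ to at most $b^6$. Its spending at level $0$ is at most $W_0\Phi_0\le b^6<4b^8\sigma(G)$, so it does not stop there.

In Restart$(k)$, the choice of $k$ gives $\Phi_{k+1}\le b^4$. For $j\le k$, the new price $p_{vj}$ is at most $1/m$ if $\tau_v\le k$, and at most $b^{-4}p_{v,k+1}$ otherwise. Hence the new phase has $\Phi_j\le1+b^{-4}\Phi_{k+1}\le2$. The levels up to $k$ are now empty, and the higher levels remain neither expensive nor overfull. $\square$

Since $p_{vj}\le\Phi_j\le b^6$, we always have
$$L_{vj}\le6+\log_bm+4(\tau_v-j).\tag{3}$$

**Lemma 7.** *For each active pair $(v,j)$, the pending updates relevant to $v$ in groups at levels at least $j$ have cost at most $L_{vj}H_v$. This holds between calls, and also after step 1 of Restart. At the end of every time step, $F(P^v)\le(14+9\log_bm)H_v$.*

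*Proof.* Split these updates according to whether their group was placed before or during the current phase of level $j$.

An update of the second kind is pending, so it was not exhausted. Its group completed level $j$, so it holds a full unit at $(v,j)$. The updates of the second kind therefore cost at most $\sum_if_i(q_{ivj})$.

We claim that the updates of the first kind cost at most $\beta_{vj}H_v$. This set only shrinks during a phase, and it is initially empty. When Restart$(k)$ begins a new phase at $j\le k$, all placed groups have level at least $k+1$. If $\tau_v\le k$, step 2 has emptied the set. Otherwise its cost is at most $L_{v,k+1}H_v=\beta_{vj}H_v$, by induction. This proves the claim, and subadditivity gives the first assertion.

At the end of a step, every pending update is fresh or in a placed group. Hence $P^v$ is covered by three sets.

- The live updates in $P^v$ cost at most $2H_v$, by (1).
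- The paid members of a group $G$ cost at most $2\sigma(G)$, by (2) and Lemma 4. No level is overfull, so those at levels below $j_v$ cost at most $2\sum_{j<j_v}W_j\le2H_v$ in total.
- The updates of $P^v$ at levels at least $j_v$ cost at most $L_{vj_v}H_v$. By (3), this is at most $(10+9\log_bm)H_v$. $\square$

It remains to bound the cost. Fix any finite prefix of the execution that ends between calls. Consider a group $G$ placed in this prefix, and its members after step 1 of Place. Call a member *bad* if it is paid at some moment of a placement stage while $G$ exists, and *good* otherwise. These labels refer to membership in $G$, and are used only in the analysis.

Paid members stay paid, so (2) bounds the number of bad members. Each of them spends at most $\delta(G)/4$. Hence
$$\text{the bad members of $G$ spend at most }\sigma(G)/4\text{ in total.}\tag{4}$$
Good members are live at every moment of a placement stage while their group exists.

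**Lemma 8.** *The following hold for every level $j$ at every moment of a placement stage.*

*(a) The good members of the existing groups have spent at most $b^7W_j$ at level $j$ in its current phase.*

*(b) If level $j$ is expensive, then bad members, including those of dissolved groups, have spent at least $2W_j$ at level $j$ in its current phase.*

*Proof.* If a reservation raised $q_{ivj}$ from $q$ to $q'$, call $[q,q']$ its *interval* and $(f_i(q')-f_i(q))/H_v$ its *share*. By the stack property, the intervals of the uncancelled reservations of the phase tile $[0,q_{ivj}]$. So $L_{vj}$ equals $\beta_{vj}$ plus the sum of their shares.

Each interval has length at most one. By concavity, any $x$ of these intervals on table $i$ have total share at most $f_i(x)/H_v$. Good members are live, and each has at most one reservation at $(v,j)$. By (1), their shares at $(v,j)$ sum to at most $2$.

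(a) A reservation with share $s$ raised $p_{vj}$ by at most $s\,\hat p_{vj}\ln b$. The spending in question is therefore at most $2W_j\Phi_j\ln b$. This is at most $b^7W_j$, since $\Phi_j\le b^6$ and $2\ln b\le b$.

(b) Define $p'_{vj}$ like $p_{vj}$, but from the base load and the shares of bad members only. Then $p'_{vj}\le p_{vj}$ always, with equality at the start of the phase. During placement stages, $p_{vj}\le b^2p'_{vj}$. Prices rise only during those stages, so the maxima over the phase satisfy
$$\sum_v\max p'_{vj}\ \ge\ \Phi_j/b^2\ >\ b^2\ \ge\ 4.$$
This sum began at no more than $2$, so the increases of the $p'_{vj}$ total at least $2$. A value $p'_{vj}$ rises only when a bad member reserves. It then rises by the same factor as $p_{vj}$, and hence by no greater amount. The bad members have thus spent at least $2W_j$. $\square$

The next lemma is the heart of the analysis. Restarts cause placements, and placements cause further restarts. We show that this feedback has gain less than one. Define three totals over the prefix:

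- $Y$ is the total weight of all groups that have been placed.
- $R$ is the sum of $W_j$ over all completed phases of all levels $j$.
- $X$ is the total weight of the groups that were at an overfull level when Restart was called.

A group counted in $X$ is dissolved by that restart, so it is counted once.

**Lemma 9.** *We have $Y\le6A$ and $R\le3A$. In particular, every placement stage terminates.*

*Proof.* We prove three inequalities.

First, each group created by Restart$(k)$ has the weight of a distinct group that was at a level at most $k$. The levels among these that are not overfull hold weight at most $\sum_{j\le k}W_j$, which is what the restart adds to $R$. The overfull ones hold the weight that it adds to $X$. With Lemma 5, this gives
$$Y\le2A+R+X.\tag{5}$$

Second, Restart$(k)$ adds at most $2W_k$ to $R$. If level $k$ is overfull, it adds at least $W_k$ to $X$. Otherwise level $k$ is expensive, and by Lemma 8(b) bad members spent at least $2W_k$ at level $k$ in the phase that now ends. By (4), all spending by bad members totals at most $Y/4$. Hence
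$$R\le Y/4+2X.\tag{6}$$

Third, consider a level $h$ that is overfull when a restart is called, and let $w>W_h$ be its weight. Each of its groups stopped at level $h+1$. By (4), their good members spent at least $(4b^8-\frac14)w$ at the levels up to $h+1$.

Their spending at level $h+1$ lies in the current phase of that level, since a new phase there would have dissolved them. By Lemma 8(a), it is at most $b^7W_{h+1}\le b^8w$. They therefore spent at least $(3b^8-\frac14)w\ge4b^7w$ at the levels $j\le h$.

Each part of this remaining spending belongs to a phase that has already ended or that ends with the present restart. In both cases, the group that spent it existed when the restart ending that phase was called. Applying Lemma 8(a) at that moment shows that a completed phase of level $j$ accounts for at most $b^7W_j$ of such spending, over all groups counted in $X$ together. Thus $4b^7X\le b^7R$, that is,
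$$X\le R/4.\tag{7}$$

Inequalities (6) and (7) give $R\le Y/2$ and $X\le Y/8$. Then (5) gives $Y\le16A/3$, and both bounds follow. During a placement stage $A$ is fixed, while every call of Place adds at least $1$ to $Y$. So the stage terminates. $\square$

**Theorem 3.** *For every $b\ge2$, all concave cost functions $f_i$ and all bounds $H_v$, the deterministic online algorithm above is $(14+9\log_bm)$-relaxed and costs at most $1000\,b^8\cdot\mathrm{OPT}$.*

*Proof.* The relaxation is given by Lemma 7.

In Place$(G)$, each exhausted member spends $\delta(G)/4$, so $\delta(G)$ times their number is at most $16b^8\sigma(G)$. Each retired member has $\alpha_u\ge\delta(G)$. By Lemma 4, the batch costs at most $(1+16b^8)\sigma(G)$ plus the charge of the retired members. An update retires only once, so all calls of Place cost at most $(1+16b^8)Y+A$.

In Restart$(k)$, a view with $\tau_v\le k$ has $H_v\le b^{j_v+1}\le bW_k/m^2$. By Lemma 7 and (3), both applied at $j=\tau_v$, its batch costs at most $(6+\log_bm)H_v$. There are at most $m$ such views, and $6+\log_bm\le6m$. So the restart costs at most $6bW_k$, and all restarts cost at most $6bR$.

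By Lemmas 9 and 5, the total is at most $(7+96b^8+18b)A\le100\,b^8A\le1000\,b^8\cdot\mathrm{OPT}$. $\square$

**Theorem 4.** *For concave costs and every integer $c\ge28$,*
$$\tfrac1{12}\,m^{1/(4c+1)}\le\rho^*(m,c)\le O(m^{144/c}),$$
*for both deterministic and randomized algorithms. A competitive ratio independent of $m$ is achievable with relaxation $O(\log m)$, and is not achievable with relaxation $o(\log m)$.*

*Proof.* Apply Theorem 3 with $b=\max(2,m^{18/c})$. The relaxation is at most $14+c/2\le c$, and $b^8\le256\,m^{144/c}$. Taking $b=2$ gives the constant ratio. The lower bounds follow from Theorem 2. $\square$

**Remark.** A non-decreasing subadditive function of the batch size is within a factor $2$ of a concave one, as noted in [12]. Theorem 3 therefore extends to such functions $f_i$, with the ratio and the relaxation each doubled.

## 5 Conclusions

For $m$ views that share batches with concave costs, we determined the trade-off between relaxation and competitive ratio for all $c\ge28$, up to constant factors in the ratio and in its exponent. The single-view guarantee of [12] does not extend to many views with a constant relaxation. It does extend with a logarithmic relaxation, and no smaller order suffices.

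Two questions remain. For equal bounds and constant $c\ge3$, Theorems 1 and 2 place the exponent of $m$ between $1/(4c+1)$ and $1/(c-2)$, and we do not know its exact value. For general subadditive costs, which can couple different tables, Theorem 1 gives ratio and relaxation $O(\log M)$. We do not know which of these cost functions admit a constant ratio with logarithmic relaxation. We have not addressed the unrelaxed problem posed in [12].
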